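# FASTER SHRINKING OF CONTAINING ELLIPSOIDS FOR CONVEX QUADRATIC PROGRAMS WITH SPARSE SOLUTIONS

Claude

*Autonomous unpublished manuscript*

Ye and Todd obtained ellipsoids that contain all optimal primal and dual slack vectors of a convex quadratic program in $n$ variables, and whose volumes fall by a factor $2^{-\Omega(\sqrt n)}$ per Newton iteration. We improve this factor to $2^{-\Omega(n^{2/3}/d^{1/3})}$ when every vertex of the optimal set is known to have at most $d\le\sqrt n$ nonzero components. No rank, pattern or conditioning assumption is made on the matrices. The method starts from a strictly feasible, roughly centered pair, and its first ellipsoid is larger than theirs by a factor $n^{O(d)}$ per dimension. An iteration takes two solves with the usual Newton matrix and $O(n)$ further operations. For linear programs of input length $L$ with a $d$-sparse optimal solution, $O((nd)^{1/3}L)$ iterations suffice.

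*Key words:* Convex quadratic programming, linear programming, interior-point method, containing ellipsoid, sparse solution.

## 1. Introduction

An interior-point method can be viewed as a way of localizing the optimal set. Todd [12] and Ye [14] showed this for Karmarkar's algorithm by associating containing ellipsoids with its iterates. Ye and Todd [16] did the same for primal-dual path following in convex quadratic programming. Their ellipsoids lie in $\mathbb R^{2n}$, are centered at the origin, and have the coordinate directions as axes. The volume ratio is $2^{-\Omega(\sqrt n)}$ per iteration. Kojima, Mizuno and Yoshise [7] gave containing ellipsoids for monotone linear complementarity problems.

The volume in [16] is essentially the $n$th power of the duality gap, so later bounds for the gap are the natural comparison. For linear programming with $m$ independent equations, Lee and Sidford [8] halve the gap in $\tilde O(\sqrt r)$ linear solves, where $r=\min\{m,n-m\}$; see also [2]. This corresponds to an average ratio $2^{-\tilde\Omega(n/\sqrt r)}$, and gives no gain when $r$ is proportional to $n$. Iteration exponents below $1/2$ are known for unit-capacity flows [5, 9, 10], for problems defined by M-matrices [13], and for low-accuracy flow and regression problems [1, 3]. Jiang, Kyng and Zöcklein [6] reduce the gap of a general linear program by a constant factor using one explicit matrix inversion and a nonlinear inner iteration of cost $\tilde O(n^2)$. Our measure of cost is that of [16], the number of Newton solves, and we do not improve the running time of [6] on dense data.

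We show that sparsity of the solution is enough to beat the exponent $\sqrt n$. If the vertices of the optimal set have at most $d\le\sqrt n$ nonzero components, then ellipsoids of the same kind as in [16] contain all optimal pairs and shrink at the ratio
$$2^{-\Omega(n^{2/3}/d^{1/3})}.$$
The same holds if the dual slacks are sparse instead. This improves the ratio of [16] whenever $d=o(\sqrt n)$, and the ratio obtained from [8] whenever $nd=o(r^{3/2})$. I know of no earlier bound of this type for arbitrary data.

The method keeps the primal iterate feasible but abandons dual feasibility. When a variable moves quickly, its slack is artificially raised. This lowers a quadratic form that controls the step length. It enlarges the containing ellipsoid appreciably only if the variable is positive in the optimal solution, and with few such variables the total loss is small.

The ingredients have precedents. Increasing the weights of fast coordinates, and accounting for this by an energy, comes from Christiano et al. [3]. It was brought into interior-point methods by Mądry [9, 10] and Cohen et al. [5]; see also Vladu [13]. Comparing the weights on an unknown small set with the total weight is Clarkson's argument [4]. The search direction is a primal-dual affine-scaling direction [11], modified in the spirit of the homogeneous method of Ye, Todd and Mizuno [17].

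There are two limitations. First, the bound $d$ is an input that the algorithm does not verify, and we claim no improvement without sparsity. Second, the initial ellipsoid is dilated by $n^{O(d)}$, which takes $O(n^{1/3}d^{4/3}\ln(5n))$ iterations to recover. We use exact real arithmetic, including square roots, and have not optimized the constants.

## 2. A reweighting algorithm for convex quadratic programming

Let $Q\in\mathbb R^{n\times n}$ be symmetric positive semi-definite, let $A\in\mathbb R^{m\times n}$, and consider

$$\text{QP:}\qquad \text{minimize } f(x)=\tfrac12x^{\mathrm T}Qx+c^{\mathrm T}x\quad\text{subject to } Ax=b,\ x\ge0 .$$

Its optimal value is denoted by $f^*$. We write $p\equiv p'$ if $p-p'$ lies in the range of $A^{\mathrm T}$, and put
$$\mathcal F=\{(x,s): Ax=b,\ s\equiv Qx+c\}.$$
An *optimal pair* is a nonnegative $(x^*,s^*)\in\mathcal F$ with $(x^*)^{\mathrm T}s^*=0$. The vectors $x^*$ occurring in such pairs are exactly the optimal solutions of QP, and the vectors $s^*$ are called *optimal slacks*. A vector is *$d$-sparse* if it has at most $d$ nonzero components. Throughout, $1\le d\le\sqrt n$, $X=\operatorname{diag}(x)$, $S=\operatorname{diag}(s)$, and $\|\cdot\|$ is the Euclidean norm.

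For $x,s>0$ define
$$\mu=x^{\mathrm T}s,\qquad \pi_i=x_is_i/\mu,\qquad g=Qx+c,\qquad \langle h\rangle=\sum_i\pi_ih_i .$$
Operations inside $\langle\cdot\rangle$ are componentwise. We call $(x,s)$ *admissible* if
$$Ax=b,\qquad x>0,\qquad s>0,\qquad \pi_i\ge \frac1{5n}\quad\text{for all } i .$$
An admissible pair need not satisfy $s\equiv g$.

Given $p\in\mathbb R^n$, let $\xi(p)$ be the uniquely determined first component of a solution of the Newton system
$$\begin{pmatrix}Q+X^{-1}S&-A^{\mathrm T}\\ A&0\end{pmatrix}\begin{pmatrix}\xi\\ y\end{pmatrix}=\begin{pmatrix}p\\0\end{pmatrix}.\tag{1}$$
The bilinear form $p^{\mathrm T}\xi(p')=\xi(p)^{\mathrm T}(Q+X^{-1}S)\xi(p')$ is symmetric and positive semi-definite. Let $\|p\|_*=(p^{\mathrm T}\xi(p))^{1/2}$ be its seminorm. For any vectors $\eta$ and $h$,
$$p\equiv Q\eta+h\quad\Longrightarrow\quad \|p\|_*^2\le\eta^{\mathrm T}Q\eta+\sum_i\frac{x_i}{s_i}h_i^2 .\tag{2}$$
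This follows by applying the Cauchy–Schwarz inequality to $\|p\|_*^2=\xi(p)^{\mathrm T}Q\eta+\xi(p)^{\mathrm T}h$. Equality holds for $\eta=\xi(p)$ and $h=X^{-1}S\xi(p)$.

The algorithm uses the right-hand sides $s$ and $g$. Set
$$a_s=\|s\|_*^2/\mu,\qquad a_g=\|g\|_*^2/\mu,\qquad a=s^{\mathrm T}\xi(g)/\mu,$$
$$u_i^p=\frac{\xi_i(p)}{x_i\sqrt{1+a_p}}\quad(p=s,g),\qquad 
\rho_i=\Big((u_i^s)^2+(u_i^g)^2+1+\frac1{n\pi_i}\Big)^{1/2}.$$
The number $\rho_i$ will bound the relative speed of coordinate $i$. From (2), its equality case and the Cauchy–Schwarz inequality,
$$a_s\le1,\qquad a^2\le a_sa_g,\qquad \langle(u^p)^2\rangle\le1,\qquad \langle\rho^2\rangle\le4.\tag{3}$$

**Algorithm.** Given $d$ and an admissible pair $(x^0,s^0)$, set $\theta=640d$.

**for** $k=0,1,2,\dots$, with $(x,s)=(x^k,s^k)$, **do**

1. Solve (1) for $p=s$ and $p=g$, and let
$$\alpha=\frac{a_g-a}{2-a_s+a_g},\qquad \lambda=1-\alpha,\qquad \Delta x=\alpha\,\xi(s)-\lambda\,\xi(g).$$
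2. Let $\Lambda=\max\{\theta,\rho_1,\dots,\rho_n\}$, and let
$$\delta=\frac1{30\Lambda},\qquad \sigma=1+\frac{\delta(\alpha-\lambda)}2,\qquad \beta_i=8\delta\rho_i\min\{1,\rho_i/\theta\}.$$
3. Let
$$x^{k+1}=x+\delta\Delta x,\qquad s_i^{k+1}=\sigma^2(1+\beta_i)\,\frac{x_is_i}{x_i^{k+1}}\quad(i=1,\dots,n).$$

**end.**

The algorithm needs $g$ only up to $\equiv$, and (1) gives
$$Q\Delta x\equiv\alpha s-\lambda g-X^{-1}S\Delta x.\tag{4}$$
Thus a representative of $g$ can be updated in $O(n)$ operations, and an iteration costs two solves of (1) plus $O(n)$ operations.

For the analysis, fix a $d$-sparse optimal solution $x^*$ with support $B$, and define
$$C=x^{\mathrm T}s+s^{\mathrm T}x^*+g^{\mathrm T}(x-x^*)=2\mu+(s-g)^{\mathrm T}(x^*-x).\tag{5}$$
Convexity gives $g^{\mathrm T}(x-x^*)\ge f(x)-f^*\ge0$. Hence all three terms of the first expression are nonnegative, and $C\ge\mu$. Our potential function is
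$$\phi(x,s)=\Phi+\frac{\Psi}{130\,\theta},$$
where
$$\Phi=\ln\frac C{\sqrt\mu}-2\sum_{i\in B}\ln\pi_i,\qquad \Psi=\ln(1+a_s)+\ln(1+a_g).$$
The potential depends on $x^*$, but the iterates do not.

**Theorem 1.** *Suppose that QP has a $d$-sparse optimal solution $x^*$, where $1\le d\le\sqrt n$, and that $(x^0,s^0)$ is admissible. Then every iterate is admissible, and*
$$\phi(x^{k+1},s^{k+1})\le\phi(x^k,s^k)-\gamma,\qquad\text{where}\quad \gamma=\frac{1}{2\cdot10^5\,(nd)^{1/3}} .\tag{6}$$

Since $\pi_i\le1$, $\Psi\ge0$ and $C\ge\mu$, every admissible pair satisfies
$$f(x)-f^*\le C\le C^2/\mu\le\exp(2\phi(x,s)).\tag{7}$$
So (6) gives linear convergence of the objective value.

The proof rests on three lemmas about one iteration from an admissible pair $(x,s)$. The first describes the step. The second shows that $\Phi$ falls in proportion to the step length, and the third shows that $\Psi$ falls when the step is short. A superscript $+$ marks quantities at the next iterate. We put $\bar\beta=\langle\beta\rangle$ and
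$$t_i=\frac\delta\sigma\Big(\frac{\Delta x_i}{x_i}-\frac{\alpha-\lambda}2\Big).$$

**Lemma 1.** *We have*
$$|\alpha|\le\sqrt2,\qquad |\lambda|\le\sqrt{2/(1+a_g)},\qquad |\sigma-1|\le\sqrt2\,\delta,\tag{8}$$
$$|t_i|\le3\delta\rho_i\le\tfrac1{10},\qquad 2t_i^2\le\beta_i\le\tfrac4{15},\qquad \bar\beta\le32\delta/\theta .\tag{9}$$
*The next pair is admissible, and*
$$x_i^+=\sigma(1+t_i)x_i,\quad s_i^+=\sigma\frac{1+\beta_i}{1+t_i}s_i,\quad \mu^+=\sigma^2(1+\bar\beta)\mu,\quad \pi_i^+=\frac{1+\beta_i}{1+\bar\beta}\pi_i .\tag{10}$$

**Proof.** Let $N=2-a_s+a_g$, so that $N\ge1+a_g$. By (3),
$$|\alpha|\le\frac{\sqrt{a_g}\,(1+\sqrt{a_g})}{1+a_g}\le\sqrt2 .$$
Also $\lambda N=2-a_s+a$, and the Cauchy–Schwarz inequality gives
$$|\lambda|N\le\sqrt{2-a_s}\sqrt{2-a_s}+\sqrt{a_s}\sqrt{a_g}\le\sqrt{2N}.$$
This proves (8). It follows that
$$\Big|\frac{\Delta x_i}{x_i}-\frac{\alpha-\lambda}2\Big|\le2|u_i^s|+\sqrt2\,|u_i^g|+\sqrt2\le\sqrt8\,\rho_i .$$
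Since $\delta\le1/19200$, we have $|\sigma-1|<10^{-4}$, and hence $|t_i|\le3\delta\rho_i$. The choice of $\delta$ ensures
$$\delta\rho_i\le\tfrac1{30}\min\{1,\rho_i/\theta\}.$$
Therefore $3\delta\rho_i\le\frac1{10}$ and $2t_i^2\le18(\delta\rho_i)^2\le\beta_i\le\frac4{15}$. Finally $\bar\beta\le8\delta\langle\rho^2\rangle/\theta\le32\delta/\theta$. This proves (9).

The identities (10) follow from the definitions and show that $x^+,s^+>0$. We have $Ax^+=b$ because $A\Delta x=0$. If $\pi_i\ge1/(4n)$, then $\pi_i^+\ge1/(5n)$, since $\bar\beta\le\frac14$. If $\pi_i<1/(4n)$, then $\rho_i\ge2$, so $\beta_i\ge32\delta/\theta\ge\bar\beta$ and $\pi_i^+\ge\pi_i$. $\square$

**Lemma 2.** $\ \Phi^+\le\Phi-\delta/5$.

**Proof.** We first use, in place of $s^+$, the positive vector $\tilde s$ with components $\tilde s_i=\sigma(1-t_i)s_i$. Equivalently,
$$\tilde s=s+\delta\big((\alpha-\lambda)s-X^{-1}S\Delta x\big).$$
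Let $\tilde C$ be the value of (5) at $(x^+,\tilde s)$. By (4),
$$\tilde s-g^+\equiv(1-\lambda\delta)(s-g).$$
With $N$ as above, $a_s-a=2-\lambda N$ and $a_g-a=\alpha N$. Thus
$$(s-g)^{\mathrm T}\Delta x=\mu\big(\alpha(a_s-a)+\lambda(a_g-a)\big)=2\alpha\mu .$$
Moreover $A(x^*-x^+)=0$ and $(x^+)^{\mathrm T}\tilde s=\sigma^2\mu(1-\langle t^2\rangle)$. The second expression in (5) now gives
$$\tilde C\le2\sigma^2\mu+(1-\lambda\delta)\big(C-2\mu(1+\alpha\delta)\big).$$
Since $\alpha+\lambda=1$, we have $1-\lambda\delta=\sigma-\delta/2$ and $1+\alpha\delta=\sigma+\delta/2$. Using $\mu\le C$, we obtain
$$\tilde C\le(\sigma-\tfrac12\delta)C+\tfrac12\delta^2\mu\le\sigma(1-\tfrac25\delta)\,C.\tag{11}$$

Next we replace $\tilde s$ by $s^+$. For $0\le z\le1$ we have $(1-z/2)^{-1}\le1+z$. Hence (9) and (10) give
$$\frac{s_i^+}{\tilde s_i}=\frac{1+\beta_i}{1-t_i^2}\le(1+\beta_i)^2,\qquad 
\frac{(x^+)^{\mathrm T}s^+}{(x^+)^{\mathrm T}\tilde s}=\frac{1+\bar\beta}{1-\langle t^2\rangle}\le(1+\bar\beta)^2 .$$
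Consider the three nonnegative terms of the first expression in (5). The second involves only indices in $B$, and the third does not involve $s$. Therefore
$$C^+\le\tilde C\,(1+\bar\beta)^2\prod_{i\in B}(1+\beta_i)^2.\tag{12}$$
By (10), $\sqrt{\mu^+}\ge\sigma\sqrt\mu$ and
$$\sum_{i\in B}\ln\frac{\pi_i^+}{\pi_i}=\sum_{i\in B}\ln(1+\beta_i)-|B|\ln(1+\bar\beta).$$
When these are combined with (11) and (12), the terms in $\sigma$ and in the individual $\beta_i$ cancel. What remains is
$$\Phi^+-\Phi\le-\tfrac25\delta+2(d+1)\bar\beta\le-\tfrac25\delta+\frac{128\,d\,\delta}\theta=-\tfrac15\delta.\qquad\square$$

**Lemma 3.** *We have $\Psi^+\le\Psi+13\theta\delta$. If $\Lambda>\theta$, then*
$$\Psi^+\le\Psi+13\theta\delta-\frac{\delta\Lambda^3}{10n}.$$

**Proof.** Write $\|\cdot\|_+$ for the seminorm at $(x^+,s^+)$, and put
$$\tau_i=\frac{x_i^+/s_i^+}{x_i/s_i}=\frac{(1+t_i)^2}{1+\beta_i}.$$
In each term $\ln(1+\|p\|_*^2/\mu)$ of $\Psi$ we change first the seminorm, then the vector $p$, and then $\mu$.

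*The seminorm.* Apply (2) at the new pair, with the old vectors $\eta=\xi(p)$ and $h=X^{-1}S\xi(p)$. For $p=s,g$ this gives
$$\|p\|_+^2\le\|p\|_*^2+\sum_i\frac{s_i}{x_i}\xi_i(p)^2(\tau_i-1)=\mu a_p+\mu(1+a_p)\big\langle(u^p)^2(\tau-1)\big\rangle .$$
Consequently
$$\ln(1+\|p\|_+^2/\mu)\le\ln(1+a_p)+\big\langle(u^p)^2(\tau-1)\big\rangle.\tag{13}$$

*The vectors.* Since $g^+-g=\delta Q\Delta x$, (2) and (8) give
$$\|g^+-g\|_+\le\delta(\Delta x^{\mathrm T}Q\Delta x)^{1/2}\le\delta\|\alpha s-\lambda g\|_*\le3\delta\sqrt\mu .$$
By Lemma 1 and $\rho_i\ge1$,
$$\Big|\frac{s_i^+}{s_i}-1\Big|\le\frac{|\sigma-1|+\sigma\beta_i+|t_i|}{1+t_i}\le\frac{13\delta\rho_i}{1+t_i}.$$
Hence (2), with $\eta=0$, gives
$$\|s^+-s\|_+^2\le\sum_i\tau_ix_is_i\Big(\frac{s_i^+}{s_i}-1\Big)^2\le169\,\delta^2\mu\langle\rho^2\rangle\le(26\delta)^2\mu .$$
The function $z\mapsto\ln(1+z^2)$ is 1-Lipschitz. So replacing $s,g$ by $s^+,g^+$ adds at most $29\delta$ in total.

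*The normalization.* Since $\mu^+\ge\sigma^2\mu$, replacing $\mu$ by $\mu^+$ adds at most $2|\ln\sigma|\le3\delta$ to each of the two terms.

Let $w_i=(u_i^s)^2+(u_i^g)^2$, so that $\langle w\rangle\le2$. Together with (13), these estimates show that
$$\Psi^+-\Psi\le35\delta+\langle w(\tau-1)\rangle .\tag{14}$$
By (9), $2t_i+t_i^2\le6.3\,\delta\rho_i$. The indices with $\rho_i\le\theta$ therefore contribute at most $12.6\,\theta\delta$ to the last term of (14). If $\rho_i>\theta$, then $\beta_i=8\delta\rho_i$, and
$$\tau_i-1=\frac{2t_i+t_i^2-\beta_i}{1+\beta_i}\le-\frac{1.7\,\delta\rho_i}{1+4/15}\le-\delta\rho_i .$$
These indices make nonpositive contributions. As $35\le0.4\,\theta$, the first assertion follows.

If $\Lambda>\theta$, choose $i$ with $\rho_i=\Lambda$. Admissibility gives $\pi_i\ge1/(5n)$ and $w_i\ge\Lambda^2-6\ge\Lambda^2/2$. This index contributes at most $-\delta\Lambda^3/(10n)$ to (14). $\square$

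**Proof of Theorem 1.** Admissibility follows from Lemma 1 by induction. Let $T=640(nd)^{1/3}$. Since $d\le\sqrt n$, we have $T\ge\theta$. Also $T^3\ge130\,n\theta$.

If $\Lambda\le T$, Lemmas 2 and 3 give
$$\phi^+-\phi\le-\frac\delta5+\frac\delta{10}=-\frac1{300\Lambda}\le-\frac1{300T}.$$
If $\Lambda>T$, the second assertion of Lemma 3 applies, and
$$\phi^+-\phi\le-\frac{\delta\Lambda^3}{1300\,n\theta}=-\frac1{300}\cdot\frac{\Lambda^2}{130\,n\theta}\le-\frac1{300T}.$$
In both cases the decrease is at least $1/(300T)\ge\gamma$. $\square$

## 3. Containing ellipsoids in the reweighting algorithm

Assume now that the admissible starting pair belongs to $\mathcal F$, and write $\mu_0=(x^0)^{\mathrm T}s^0$. The starting pairs of [16] meet these conditions, since they are strictly feasible and have $\pi_i\ge4/(5n)$.

At the start $s\equiv g$, so $C=2\mu_0$ and $a_g=a_s\le1$. For every $d$-sparse optimal solution $x^*$ it follows that
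$$\exp(2\phi(x^0,s^0))\le5(5n)^{4d}\mu_0 .$$
By Theorem 1 and (7), the $k$th iterate satisfies
$$C^2/\mu\le\varepsilon_k,\qquad\text{where}\quad\varepsilon_k=5(5n)^{4d}\mu_0\exp(-2\gamma k).\tag{15}$$
The number $\varepsilon_k$ is known in advance and does not depend on $x^*$.

Let $(\bar x,s^*)$ be any optimal pair. Convexity of $f$ gives
$$f(x^k)-f^*\ge(Q\bar x+c)^{\mathrm T}(x^k-\bar x)=(s^*)^{\mathrm T}x^k .$$
Thus (5) yields
$$(s^k)^{\mathrm T}x^*+(x^k)^{\mathrm T}s^*\le C .$$
This inequality takes the place of the duality-gap bound in [16], and it holds although $s^k$ need not be dual feasible. Put $D_k=(X^k)^{1/2}(S^k)^{-1/2}$. All the vectors involved are nonnegative and $x_i^ks_i^k\ge\mu/(5n)$, so
$$\|D_k^{-1}x^*\|^2+\|D_ks^*\|^2=\sum_i\frac{(s_i^kx_i^*)^2+(x_i^ks_i^*)^2}{x_i^ks_i^k}\le\frac{5nC^2}\mu\le5n\varepsilon_k .$$
Hence the ellipsoid
$$E^k=\{(x,s)\in\mathbb R^{2n}:\ \|D_k^{-1}x\|^2+\|D_ks\|^2\le5n\varepsilon_k\}$$
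contains $(x^*,s^*)$ for every $d$-sparse optimal solution $x^*$ and every optimal slack $s^*$.

For feasible $x$ we have $f(x)\ge f(x^0)+(s^0)^{\mathrm T}(x-x^0)$ with $s^0>0$. The optimal set is therefore nonempty and bounded. It equals
$$\{x\ge0: Ax=b,\ Qx=Q\bar x,\ c^{\mathrm T}x=c^{\mathrm T}\bar x\},$$
so it is a polytope. If its vertices are $d$-sparse, then $E^k$, being convex, contains every optimal pair.

Finally, the determinants of $D_k$ and $D_k^{-1}$ cancel in the volume. With $v$ denoting the volume of the unit ball of $\mathbb R^{2n}$,
$$V(E^k)=v\,(5n\varepsilon_k)^n .$$
We have proved the main result.

**Theorem 2.** *Let $1\le d\le\sqrt n$, and start the algorithm at an admissible pair in $\mathcal F$. Suppose that every vertex of the optimal set of QP is $d$-sparse. Then, for all $k$, every optimal pair lies in $E^k$, and*
$$\frac{V(E^{k+1})}{V(E^k)}=\exp\big(-10^{-5}\,n^{2/3}d^{-1/3}\big)=2^{-\Omega(n^{2/3}/d^{1/3})}.$$
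*If we assume only that some optimal solution $x^*$ is $d$-sparse, then $E^k$ contains $(x^*,s^*)$ for every optimal slack $s^*$, the volume ratio is the same, and $f(x^k)-f^*\le\varepsilon_k$.* $\square$

In particular, a feasible point with objective error at most $\varepsilon\le\mu_0$ is reached in
$$O\big((nd)^{1/3}\,(d\ln(5n)+\ln(\mu_0/\varepsilon))\big)$$
iterations.

The initial ellipsoid of [16] has volume $v\mu_0^{2n}/\prod_ix_i^0s_i^0\ge v(n\mu_0)^n$. Our $E^0$ exceeds this by a factor of at most $(25(5n)^{4d})^n$, which is the dilation mentioned in the introduction. From a starting pair allowed in [16], one can also run both algorithms and keep the ellipsoid of smaller volume. The result is never worse than that of [16], at three solves per iteration.

**Sparse dual slacks.** The containment and volume statements of Theorem 2 also hold with the roles of $x$ and $s$ exchanged. This covers problems in which few bounds have positive multipliers.

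To see this, let the columns of $Z$ be a basis of the null space of $A$. Put $G=Z^{\mathrm T}QZ$, let $G^\dagger$ be its pseudoinverse, and let the columns of $K$ be a basis of its null space. A pair $(x,s)$ belongs to $\mathcal F$ exactly when $x=x^0+Z\eta$ and $G\eta=Z^{\mathrm T}(s-s^0)$ for some $\eta$. Equivalently,
$$(ZK)^{\mathrm T}(s-s^0)=0,\qquad x-x^0-ZG^\dagger Z^{\mathrm T}(s-s^0)\in\operatorname{range}(ZK).$$
Exchanging $x$ and $s$ thus turns $\mathcal F$ into the corresponding set for a convex quadratic program with matrices $A'=(ZK)^{\mathrm T}$ and $Q'=ZG^\dagger Z^{\mathrm T}$. Theorem 2 applies to that program.

These matrices need not be formed. The solution of the new Newton system with right-hand side $p$ is $X^{-1}S\big(p-\xi(X^{-1}Sp)\big)$. The new gradient is represented initially by $x^0$ and is updated as in (4).

## 4. A criterion to identify the optimal support

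The ellipsoids also determine when the iterates reveal which variables are positive at the optimum. We use the familiar comparison of $x_i^k$ with $s_i^k$ (see Ye [15]), which remains valid without dual feasibility.

**Theorem 3.** *Under the hypotheses of the first part of Theorem 2, let $(x^*,s^*)$ be an optimal pair, and suppose that*
$$x_i^*+s_i^*>\sqrt{5n\varepsilon_k}.$$
*Then $x_i^*>0$ if and only if $x_i^k>s_i^k$. In particular, if $\omega=\min_i(x_i^*+s_i^*)>0$, then the support of $x^*$ equals $\{i:x_i^k>s_i^k\}$ whenever*
$$k>10^5(nd)^{1/3}\Big(4d\ln(5n)+\ln\frac{25n\mu_0}{\omega^2}\Big).$$

**Proof.** Since $(x^*,s^*)\in E^k$,
$$\frac{s_i^k}{x_i^k}(x_i^*)^2+\frac{x_i^k}{s_i^k}(s_i^*)^2\le5n\varepsilon_k .$$
By complementarity, one of $x_i^*$ and $s_i^*$ is zero and the other exceeds $\sqrt{5n\varepsilon_k}$. If $x_i^*>0$, the inequality forces $s_i^k<x_i^k$. If $s_i^*>0$, it forces $x_i^k<s_i^k$. The bound on $k$ follows from (15). $\square$

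For linear programming, an exact solution can be obtained with only one sparse optimum and without a given starting pair.

**Corollary.** *Let $Q=0$, and let $A,b,c$ be integral with total encoding length $L\ge n$. Suppose that a bound $1\le d\le\sqrt n$ is given and that some optimal solution is $d$-sparse. Then $O((nd)^{1/3}L)$ iterations, followed by the standard rounding to a vertex, give an optimal solution.*

**Proof.** There is an optimal vertex $x^*$ whose support lies within that of the sparse solution. Its entries, and those of some optimal dual solution $y^*$, are $2^{O(L)}$ in absolute value.

Add one variable with column $b-Ae$, where $e$ is the all-ones vector, and with an integer cost $2^{O(L)}$ exceeding $(b-Ae)^{\mathrm T}y^*$. The enlarged problem has length $O(L)$. Its optimal solutions are those of the original problem, with the new variable equal to zero.

The pair $x^0=s^0=e$ in $\mathbb R^{n+1}$ is admissible for the enlarged problem. At this pair $C$ and $a_g$ are at most $2^{O(L)}$, by (5) and (2). Since also $d\ln(5n+5)=O(L)$, we have $\phi(x^0,s^0)=O(L)$.

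By Theorem 1 and (7), for any fixed $\kappa$ the objective error is below $2^{-\kappa L}$ after $O((nd)^{1/3}L)$ iterations. Distinct objective values of vertices differ by at least $2^{-O(L)}$. So, for $\kappa$ large enough, moving from the last iterate to a vertex without increasing the objective gives an optimal vertex. $\square$
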